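# Multilevel Monte Carlo for Nondegenerate Stochastic Programs: Lower Bounds, Optimal Complexity and Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the sampling cost of finding an $\epsilon$-optimal solution of a stochastic program from biased approximations. As in the analysis of Multilevel Monte Carlo Sample Average Approximation (MLMC-SAA) by Sinha and Chakrabarty, a bias rate $\alpha$ and a variance rate $\beta$ are assumed for function values only. We work in fixed dimension, with a smooth, strongly convex objective and an interior minimizer. We prove matching upper and lower bounds, including logarithms, over all adaptive procedures that choose the level of each sample before drawing it. The unbiased cost $\epsilon^{-1}$ is attainable exactly when $\beta>2$ for smooth cost functions, exactly when $\beta>3$ for convex Lipschitz ones, and never for general Lipschitz ones. For convex costs, a $C^2$ objective and $\alpha=\beta=1$, the optimal cost at fixed confidence is $\Theta(\epsilon^{-3/2}\log^3(\epsilon^{-1}))$, while MLMC-SAA with any predetermined sample sizes needs $\Omega(\epsilon^{-5/3})$. In this case the optimal order is unchanged if the cost function is that of Conditional Value-at-Risk (CVaR).

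## 1. Introduction

Consider the stochastic program

$$\mathfrak p^*=\min_{x\in\mathcal X}\{F(x):=\mathbb E[f(x,\zeta)]\},\tag{1}$$

in which $\zeta$ can be simulated only through approximations $\zeta_0,\zeta_1,\dots$ of increasing cost. Building on the multilevel method [2, 3], Sinha and Chakrabarty [1] replace (1) by

$$\min_{x\in\mathcal X}\ \sum_{\ell=0}^L\frac1{N_\ell}\sum_{i=1}^{N_\ell}\big(f(x,\zeta^i_\ell)-f(x,\zeta^i_{\ell-1})\big).\tag{2}$$

Their assumptions are a Lipschitz cost function, a bias of order $h_\ell^\alpha$, and a mean-square level difference of order $h_\ell^\beta$, both uniform in $x$. Here $1/h_\ell$ is the cost of one sample. Their central conclusion is that $\beta>1$ restores the complexity of unbiased sampling, which is $\epsilon^{-2}$ up to a logarithm.

That benchmark takes no account of curvature. If $F$ is smooth and strongly convex, then order $\epsilon^{-1}$ unbiased samples suffice [4]. The CVaR programs in [1] are of this kind, since their losses have smooth positive densities near the Value-at-Risk (VaR). We ask how far the complexity in [1] can be lowered for such programs, and whether $\beta>1$ still removes the price of the bias.

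The difficulty is that the minimizer is determined by the gradient, whereas the rates in [1] concern function values. Multilevel stochastic approximation and gradient methods [5, 6, 7] assume a variance rate for the gradient differences themselves. Similarly, the VaR algorithm in [8] assumes a bias expansion for the distribution function. The closest work is [9, 10, 11], where distribution functions and derivatives are recovered by smoothing or interpolating a multilevel estimator. For instance, for the CVaR program with $F\in C^4$ and $\beta>1$, Proposition 3.1 of [11] yields an $\epsilon$-optimal solution at cost $\mathcal O(\epsilon^{-4/3}\log(\epsilon^{-1}))$. For $\alpha=1$ and $\beta=2$, we show that the optimal order is $\epsilon^{-13/12}$. We know of no earlier matching lower bounds in this setting.

Our contributions, all under the assumptions and sampling model of Section 2, are as follows.

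**(1)** In Sections 3.1 and 3.2, we determine the minimax cost up to constants for Lipschitz, convex and smooth cost functions. The result covers all $0\le\beta\le2\alpha$, every integer order of smoothness $q\ge2$ of $F$, and every failure probability $\delta\le1/4$. The upper bound uses an estimator that removes the slowly varying part of the fine-level corrections.

**(2)** In Section 3.3, we show that (2), with any predetermined levels and sample sizes, is polynomially suboptimal for convex and for smooth costs over a range of rates that includes $\alpha=\beta=1$. In Section 3.4, we show that testing the optimality gap of a candidate has the same complexity as solving the program.

**(3)** In Section 4, we prove that the lower bound for convex costs holds for the CVaR cost function itself whenever $\beta>1$ or $q\beta\le(q+1)\alpha$. This covers the rates of all three experiments in [1].

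Several ingredients have precedents. Lemma 3 extends to convex random functions the exponent $\beta/3$ that Avikainen's inequality [12] gives for indicators. Discarding terms indexed by a level and a scale is in the spirit of multi-index Monte Carlo [13], and level-dependent smoothing appears in [14]. Higher-order differences and localized perturbations are classical in derivative-free stochastic optimization [15].

## 2. Assumptions and Preliminaries

Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$, and let $\mathcal X_0=\frac12\mathcal X$. Let $h_\ell=m^{-\ell}$ for an integer $m\ge2$. We write

$$f_\ell=f(\cdot,\zeta_\ell),\qquad f_{-1}=0,\qquad g_\ell=f_\ell-f_{\ell-1},\qquad F_\ell=\mathbb E f_\ell ,$$

and $\|\cdot\|_\infty$ denotes the supremum norm on $\mathcal X$. Fix $K\ge2$, $\alpha>0$, $0\le\beta\le2\alpha$, an integer $q\ge2$, and an index $\nu\in\{0,1,2\}$.

**Assumption 1.** Every $f(\cdot,z)$ is $K$-Lipschitz. If $\nu=1$, it is also convex. If $\nu=2$, it also has a $K$-Lipschitz gradient.

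We refer to $\nu=0,1,2$ as the Lipschitz, convex and smooth cases.

**Assumption 2.** For all $\ell\ge0$, $\|F_\ell-F\|_\infty\le Kh_\ell^\alpha$ and $\mathbb E\|g_\ell\|_\infty^2\le Kh_\ell^\beta$.

**Assumption 3.** $F$ is of class $C^q$, its partial derivatives of orders $2,\dots,q$ are bounded by $K$, and $K^{-1}I\preceq\nabla^2F\preceq KI$. Its minimizer $x^*$ lies in $\mathcal X_0$.

Assumption 2 consists of Assumptions 4 and 5 of [1]. The restriction $\beta\le2\alpha$ loses nothing, because summing the level differences gives a bias of order $h_\ell^{\beta/2}$. The value $\beta=0$ allows the levels to be independent. An *instance* is a cost function together with a joint law of $(\zeta,\zeta_0,\zeta_1,\dots)$ satisfying Assumptions 1–3.

**Definition 1.** A *procedure* knows $f$ and the parameters above, and may be randomized. At each step it chooses a level $\ell$ on the basis of its past observations, pays $1/h_\ell$, and observes a fresh independent copy of $(\zeta_0,\dots,\zeta_\ell)$. It stops almost surely and returns $\hat x\in\mathcal X$. The *minimax cost* $\mathcal C(\epsilon,\delta)$ is the infimum of the worst-case expected cost over all procedures that satisfy $\mathbb P(F(\hat x)-\mathfrak p^*>\epsilon)\le\delta$ on every instance.

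As in [1], only sampling is charged. Throughout, $c$, $C$, $\epsilon_0$ and the constants in $\asymp$ are positive and depend only on $(d,K,m,\alpha,\beta,q,\nu)$.

We use the following change-of-measure inequality.

**Lemma 1** ([16, Lemma 1]). *Suppose that two instances share $f$, and that their level-$\ell$ observations have mutually absolutely continuous laws $P_\ell^+$ and $P_\ell^-$. Let a procedure use finitely many levels and draw $N_\ell$ observations at level $\ell$. If it identifies the instance with error probability at most $\delta\le1/4$ in both cases, then*

$$\sum_\ell\mathbb E^+[N_\ell]\,\mathrm{KL}(P^+_\ell,P^-_\ell)\ \ge\ (1-2\delta)\log\frac{1-\delta}{\delta}\ \ge\ \frac14\log\frac1\delta .$$

### 2.1 The Budget Equation

Both of our bounds are expressed through one quantity. Let $r\in(0,1]$ be a target accuracy for $x^*$. Put

$$k=\nu+2,\qquad\rho=r^{1/(q-1)}\in[r,1],\qquad L=\max\{\ell:h_\ell^\alpha\ge r\rho\},$$

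and note that $r\rho=\rho^q$. For a budget $B>0$, define

$$n_\ell=Bh_\ell,\qquad T_\ell=\min\{h_\ell^\beta,\ n_\ell h_\ell^{2\alpha}\}^{1/k},\qquad R_\ell=\max\{\rho,T_\ell\},$$

$$W_\ell=\min\{T_\ell^\nu,\ h_\ell^\beta/\rho^2\},\qquad u_\ell=\sqrt{W_\ell/n_\ell}.$$

Thus $n_\ell$ is the number of level-$\ell$ samples that the budget buys. In the proofs, $R_\ell\le1$ is a length scale, $W_\ell\le1$ is a gradient variance, and $u_\ell$ is the slope that level $\ell$ leaves unresolved. Explicitly, $u_\ell$ is the smallest of

$$u_\ell^{(1)}=\Big(\frac{h_\ell^{\nu\beta/k}}{n_\ell}\Big)^{1/2},\qquad u_\ell^{(2)}=\Big(\frac{h_\ell^{\nu\alpha}}{n_\ell}\Big)^{1/k},\qquad u_\ell^{(3)}=\frac1\rho\Big(\frac{h_\ell^{\beta}}{n_\ell}\Big)^{1/2}.\tag{3}$$

The sum $U(B,r)=\sum_{\ell=0}^Lu_\ell$ therefore satisfies

$$\lambda^{-1/2}\,U(B,r)\le U(\lambda B,r)\le\lambda^{-1/k}\,U(B,r)\qquad(\lambda\ge1).\tag{4}$$

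**Definition 2.** $B(r)$ is the unique solution of $U(B,r)=r$. At this budget, a level $\ell\le L$ is called *filtered* if $u^{(2)}_\ell<\min\{u^{(1)}_\ell,u^{(3)}_\ell\}$.

**Lemma 2.** *The function $r^2B(r)$ is nonincreasing, and $B(r/2)\le CB(r)$. Moreover, the following hold for $B=B(r)$ and $\ell\le L$.*

*(a) $n_\ell\ge1$, $\ u_\ell R_\ell\le h_\ell^\alpha$, and $W_\ell R_\ell^2\le h_\ell^\beta$.*

*(b) If $\ell$ is filtered, then $\ell\ge1$, $R_\ell=h_\ell^\alpha/u_\ell$, $W_\ell=R_\ell^\nu$ and $h_\ell^\alpha\le R_\ell^2$. If $q\beta\ge k\alpha$, no level is filtered.*

*(c) Let $\ell_0$ be the last level in $\{0,\dots,L\}$ with $W_\ell=1$, and let $\mathcal L=\{\ell_0,\dots,L\}$. Then $\sum_{\mathcal L}u_\ell\ge r/4$ and $\sum_{\mathcal L}\sqrt{W_\ell}\le C$. If $\nu>0$, then also $\sum_{\ell\in\mathcal L:\,T_\ell\le t}T_\ell\le Ct$ for all $t>0$.*

*Proof.* The function $U$ is nonincreasing in $r$. For $r'<r$, inequality (4) gives $U((r/r')^2B(r),r')\ge r'$, so $B(r')\ge(r/r')^2B(r)$.

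Since $W_\ell$ is nonincreasing in $\ell$, we have $u_{\ell+1}\le\sqrt m\,u_\ell$. Halving $r$ at most doubles each $u_\ell$ and adds a bounded number of levels. Hence $U(B,r/2)\le CU(B,r)$, and (4) gives $B(r/2)\le CB(r)$.

(a) We have $h_\ell^\alpha\ge r\rho\ge r^2$, $\ h_\ell^\beta\ge h_\ell^{2\alpha}$ and $\nu/k\le1/2$. If $n_\ell<1$, all three numbers in (3) therefore exceed $r$, which contradicts $u_\ell\le r$.

Next, $W_\ell T_\ell^2\le T_\ell^k$ gives $W_\ell T_\ell^2\le h_\ell^\beta$ and $u_\ell T_\ell\le h_\ell^\alpha$. Also $W_\ell\rho^2\le h_\ell^\beta$ and $u_\ell\rho\le r\rho\le h_\ell^\alpha$.

(b) At a filtered level, $T_\ell^k=n_\ell h_\ell^{2\alpha}<h_\ell^\beta$ and $W_\ell=T_\ell^\nu$. The first relation excludes $\ell=0$. Together they give $T_\ell=h_\ell^\alpha/u_\ell\ge h_\ell^\alpha/r\ge\rho$. Hence $R_\ell=T_\ell$ and $h_\ell^\alpha=u_\ell R_\ell\le R_\ell^2$.

They also give $h_\ell^{\alpha-\beta/k}<r$. If $q\beta\ge k\alpha$, this is impossible, because then $h_\ell^{\alpha-\beta/k}\ge h_\ell^{\alpha(1-1/q)}\ge\rho^{q-1}=r$.

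(c) By (a), $W_0=1$, so $\ell_0$ exists. For $\ell\le\ell_0$ we have $u_\ell=m^{(\ell-\ell_0)/2}u_{\ell_0}$, and these terms sum to at most $4u_{\ell_0}$. This proves the first bound. For $\ell>\ell_0$ there are three cases.

- If $\nu=0$, then $\beta>0$ and $W_\ell=h_\ell^\beta/\rho^2$.
- If $\nu>0$ and $\beta>0$, then $T_{\ell+1}\le m^{-\beta/k}T_\ell$.
- If $\nu>0$ and $\beta=0$, then $T_\ell^k=Bh_\ell^{2\alpha+1}$.

As $W_\ell\le T_\ell^\nu\le1$, the other two bounds follow by summing geometric series. ∎

The next result solves the budget equation.

**Proposition 1.** *As $r\to0$, $B(r)\asymp r^{-2}$ if $\nu\beta>k$, and $B(r)\asymp r^{-2}\log^2(1/r)$ if $\nu\beta=k$. If $\nu\beta<k$, then*

$$B(r)\asymp r^{-2}\times\begin{cases}
r^{-(k-\nu\beta)/(k\alpha-\beta)},& q\beta<k\alpha,\ \nu\alpha>1,\\
r^{-\nu}\log^{k}(1/r),& q\beta<k\alpha,\ \nu\alpha=1,\\
\rho^{\,\nu-q/\alpha},& q\beta<k\alpha,\ \nu\alpha<1,\\
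\rho^{\,\nu-q/\alpha},& q\beta=k\alpha,\\
\rho^{\,\nu-k/\beta},& q\beta>k\alpha,\ \beta>1,\\
\rho^{-2}\log^2(1/r),& q\beta>k\alpha,\ \beta=1,\\
\rho^{-2-q(1-\beta)/\alpha},& q\beta>k\alpha,\ \beta<1.
\end{cases}$$

*Proof.* See the Appendix. ∎

## 3. Sample Complexity

In this section, the quantities of Section 2.1 are evaluated at $B=B(r)$.

### 3.1 A Filtered Multilevel Estimator

Fix $x\in\mathcal X_0$ and a coordinate vector $e$. For $0<R\le1$, let

$$D_R\phi=\frac{\phi(x+Re/2)-\phi(x-Re/2)}{R}.$$

Let $w_1,\dots,w_{q-1}$ solve the Vandermonde system $\sum_jw_jj^{-i}=\mathbf 1_{\{i=0\}}$, $0\le i\le q-2$. Put $\bar D=\sum_jw_jD_{\rho/j}$, so that $\bar D=D_\rho$ when $q=2$. Taylor's theorem and the definitions give

$$|\bar DF-\partial_eF(x)|\le C\rho^{q-1}=Cr,\qquad|\bar D\phi|\le\frac{C\|\phi\|_\infty}{\rho},\qquad|D_R\phi|\le\frac{2\|\phi\|_\infty}{R}.\tag{5}$$

The following lemma compares a narrow difference with a wide one. For a convex cost, their discrepancy is controlled by a second difference. This is nonnegative and bounded, so a small mean forces a small mean square.

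**Lemma 3.** *Let $\rho\le R\le1$. If $\nu=1$, suppose that $h_\ell^\alpha\le R^2$ or $h_\ell^\beta\le R^3$. Then*

$$\mathbb E|(\bar D-D_R)g_\ell|^2\le CR^\nu .$$

*Proof.* Since $\sum_jw_j=1$, it suffices to bound $\mathbb E|(D_{R'}-D_R)f_i|^2$ for $R'\le R$ and $i\in\{\ell-1,\ell\}$, $i\ge0$. If $\nu=0$, both quotients are bounded by $K$. If $\nu=2$, both are within $KR$ of $\partial_ef_i(x)$.

Let $\nu=1$, and put

$$\Gamma\phi=\frac{\phi(x+Re/2)+\phi(x-Re/2)-2\phi(x)}{R}.$$

The chords of $\phi$ over $[x-Re/2,x]$ and $[x,x+Re/2]$ have slopes $D_R\phi-\Gamma\phi$ and $D_R\phi+\Gamma\phi$. For convex $\phi$, the quotient $D_{R'}\phi$ lies between them. Thus $|(D_{R'}-D_R)f_i|\le\Gamma f_i\le K$. For every $j\ge0$, Assumptions 2 and 3 give

$$\mathbb E(\Gamma f_j)^2\le K\,\Gamma F_j\le C\big(R+h_j^\alpha/R\big).\tag{6}$$

This settles the case $h_\ell^\alpha\le R^2$.

Suppose instead that $h_\ell^\beta\le R^3$. If $\beta=0$, then $R=1$ and the claim is immediate. If $\beta>0$, then for $j>i$,

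$$\|\Gamma f_i\|_{L^2}\le\|\Gamma f_j\|_{L^2}+\frac4R\sum_{i'>i}\big(Kh_{i'}^\beta\big)^{1/2}.$$

Applying (6) and letting $j\to\infty$ gives $\mathbb E(\Gamma f_i)^2\le C(R+h_\ell^\beta/R^2)\le CR$. ∎

For $0\le\ell\le L$, we now define

$$Y_\ell=\begin{cases}(\bar D-D_{R_\ell})g_\ell,&\ell\text{ filtered},\\ \bar Dg_\ell,&\text{otherwise},\end{cases}\qquad N_\ell=\Big\lceil\frac{n_\ell u_\ell}{r}\Big\rceil .$$

The $e$-th coordinate of the estimator $\hat G_r(x)$ is $\sum_{\ell=0}^LN_\ell^{-1}\sum_{i=1}^{N_\ell}Y_\ell^i$, where the $Y_\ell^i$ are independent copies of the $Y_\ell$. The same samples serve all coordinates. The term $D_{R_\ell}g_\ell$ acts as a control variate. Its mean is unknown, but the bias assumption makes that mean small enough to ignore.

**Lemma 4.** *For every $x\in\mathcal X_0$, the estimator costs at most $3B(r)$ and satisfies $\mathbb E\|\hat G_r(x)-\nabla F(x)\|^2\le Cr^2$.*

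*Proof.* Since $\sum u_\ell=r$ and $n_L\ge1$, the cost is at most $B+2/h_L\le3B$.

We claim that $\mathbb EY_\ell^2\le CW_\ell$. At a filtered level, this follows from Lemmas 2(b) and 3. At any other level, $W_\ell=\min\{h_\ell^{\nu\beta/k},h_\ell^\beta/\rho^2\}$. If $h_\ell^\beta\le\rho^k$, the second entry is the minimum, and (5) proves the claim. Otherwise, take $R=h_\ell^{\beta/k}\in[\rho,1]$. Then Lemma 3 and (5) give

$$\mathbb E|\bar Dg_\ell|^2\le CR^\nu+Ch_\ell^\beta/R^2\le CW_\ell .$$

Each coordinate therefore has variance at most $C\sum W_\ell/N_\ell\le Cr\sum u_\ell=Cr^2$. Its mean is

$$\bar DF_L-\sum_{\ell\text{ filtered}}D_{R_\ell}(F_\ell-F_{\ell-1}).$$

By (5), this differs from $\partial_eF(x)$ by at most

$$Cr+Ch_L^\alpha/\rho+C\sum_{\ell\text{ filtered}}h_\ell^\alpha/R_\ell .$$

We have $h_L^\alpha<m^\alpha r\rho$, and $h_\ell^\alpha/R_\ell=u_\ell$ at filtered levels. So the bias is at most $Cr$. ∎

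**Theorem 1** (Upper Bound). *Under Assumptions 1–3, $\mathcal C(\epsilon,\delta)\le C\,B(\sqrt\epsilon)\log(1/\delta)$ for all $\epsilon\le1$ and $\delta\le1/4$.*

*Proof.* We use gradient descent with geometrically growing samples, as in retrospective approximation [17]. Let $\lambda=1-K^{-2}/2$ and $r_t=\lambda^t$. Starting from $y_0=0$, iterate with fresh samples

$$y_{t+1}=\Pi_{\mathcal X_0}\big(y_t-K^{-1}\hat G_{r_t}(y_t)\big),$$

where $\Pi_{\mathcal X_0}$ is the Euclidean projection. By Assumption 3, the map $y\mapsto y-K^{-1}\nabla F(y)$ fixes $x^*$ and is $(1-K^{-2})$-Lipschitz. By Lemma 4, the error $e_t=(\mathbb E\|y_t-x^*\|^2)^{1/2}$ satisfies $e_{t+1}\le(1-K^{-2})e_t+Cr_t$. Hence $e_t\le Cr_t$.

Given $r\in(0,1]$, stop at the first $t$ with $r_t\le r$. The error is at most $Cr$. By Lemma 2, the cost is at most

$$3\sum_{s<t}B(r_s)\le3B(r)\sum_{s<t}(r/r_s)^2\le CB(r).$$

Take $r=c\sqrt\epsilon$, with $c$ so small that the output is within $\sqrt{2\epsilon/(Kd)}$ of $x^*$ with probability at least $3/4$. Lemma 2 gives $B(r)\le CB(\sqrt\epsilon)$.

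Make $\lceil8\log(1/\delta)\rceil$ independent runs, and let $\hat x$ be their coordinatewise median, projected onto $\mathcal X$. By Hoeffding's inequality, more than half of the runs succeed with probability at least $1-\delta$. On that event $\|\hat x-x^*\|^2\le2\epsilon/K$, so $F(\hat x)-\mathfrak p^*\le\epsilon$. ∎

### 3.2 A Lower Bound for All Procedures

**Theorem 2** (Lower Bound). *Under Assumptions 1–3, $\mathcal C(\epsilon,\delta)\ge c\,B(\sqrt\epsilon)\log(1/\delta)$ for all $\epsilon\le\epsilon_0$ and $\delta\le1/4$.*

*Proof.* Fix $r\in(0,1]$, and let $\mathcal L$ be as in Lemma 2(c). We construct two instances, indexed by $v=\pm1$. Each level $j\in\mathcal L$ hides a slope of order $vu_j$ in noise of variance of order $W_j$, on the length scale $R_j$.

*Step 1: Construction.* Fix a $C^\infty$ function $\chi$ with $\chi(t)=t$ for $|t|\le1$ and $\chi(t)=0$ for $|t|\ge2$. If $\nu=1$, define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''=|\chi''|$. Then $\psi$ is Lipschitz and vanishes on $[-1,1]$, and $\psi$ and $\psi\pm\chi$ are convex. If $\nu\ne1$, set $\psi=0$. Put

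$$\chi_j(x)=R_j\,\chi(x_1/R_j),\qquad\psi_j(x)=R_j\,\psi(x_1/R_j).$$

By Lemma 2, there is a constant $\Sigma\ge1$ with $\sum_{\mathcal L}(W_j+1/n_j)\le\Sigma$. If $\nu=1$, take disjoint events $E_j$, $j\in\mathcal L$, with probabilities $p_j=(W_j+1/n_j)/\Sigma$. If $\nu\ne1$, let each $E_j$ be the sure event, with $p_j=1$. For a small constant $\kappa\in(0,1)$, set

$$A_j=\kappa\sqrt{W_j/p_j}\ \mathbf 1_{E_j},\qquad\eta_j=\frac1{2\sqrt{\Sigma n_jp_j}}\le\frac12 .$$

Let the $\sigma_j\in\{-1,1\}$ be independent of each other and of these events, with $\mathbb E\sigma_j=v\eta_j$. Define $\zeta_\ell=(A_j,\,A_j\sigma_j\mathbf 1_{\{j\le\ell\}})_{j\in\mathcal L}$, $\ \zeta=\zeta_L$, and

$$f(x,\zeta_\ell)=\frac12\|x\|^2+\sum_{j\in\mathcal L}(A_j-\mathbb EA_j)\psi_j(x)-\sum_{j\in\mathcal L,\ j\le\ell}A_j\sigma_j\chi_j(x).\tag{7}$$

The function $f$, defined on the finitely many possible values of the $\zeta_\ell$, does not depend on $v$. With $\kappa'=\kappa/(2\sqrt\Sigma)$, we have

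$$\mathbb EA_j^2=\kappa^2W_j,\qquad\mathbb E[A_j\sigma_j]=v\kappa'u_j,\qquad F(x)=\frac12\|x\|^2-v\kappa'\sum_{j\in\mathcal L}u_j\chi_j(x).$$

In Steps 2 and 3, the constants $C$ do not depend on $\kappa$.

*Step 2: Assumption 1.* We always have $\sum_jA_j\le C\kappa$. For $\nu\ne1$ this is Lemma 2(c). For $\nu=1$, at most one term is nonzero, and it is at most $\kappa\sqrt\Sigma$. Hence (7) is $(1+C\kappa)$-Lipschitz.

Let $\nu>0$. The function $\partial_1^2\chi_j$ is bounded by $C/R_j$ and vanishes unless $R_j\le|x_1|\le2R_j$. For $x_1\neq0$, Lemma 2(c) therefore gives

$$\sum_{j\in\mathcal L}(T_j+u_j)\,|\partial_1^2\chi_j(x)|\le\frac C{|x_1|}\sum_{j\in\mathcal L:\,T_j\le|x_1|}T_j+\frac{Cr}\rho\le C,\tag{8}$$

and the left side vanishes at $x_1=0$.

If $\nu=2$, then $A_j\le\kappa T_j$. By (8), the Hessian of (7) is within $C\kappa$ of the identity.

If $\nu=1$, then

$$\mathbb EA_j=\kappa\sqrt{W_jp_j}\le\kappa(W_j+u_j)\le\kappa(T_j+u_j).\tag{9}$$

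By (8), the function $\frac12\|x\|^2-\sum_j(\mathbb EA_j)\psi_j$ is convex for small $\kappa$. The rest of (7) is a nonnegative combination of the convex functions $\psi_j$ and $\psi_j\pm\chi_j$.

*Step 3: Assumptions 2 and 3.* We have $\|g_0\|_\infty\le\frac12+C\kappa$. Lemma 2(a) gives

$$\mathbb E\|g_\ell\|_\infty^2\le C\kappa^2h_\ell^\beta\quad(\ell\ge1),\qquad\|F_\ell-F\|_\infty\le C\kappa\sum_{j\in\mathcal L,\ j>\ell}u_jR_j\le C\kappa h_\ell^\alpha .$$

For $2\le i\le q$, the $i$-th derivative of $\kappa'\sum_ju_j\chi_j$ is bounded by $C\kappa r\rho^{1-i}\le C\kappa$. On the slab $|x_1|\le\rho$,

$$F(x)=\frac12\|x\|^2-vsx_1,\qquad s=\kappa'\sum_{j\in\mathcal L}u_j\in[\kappa'r/4,\ \kappa'r].$$

Since $s\le\rho/2$, the minimizer is $x^*=vse_1\in\mathcal X_0$. We may thus fix $\kappa$, independently of $r$, so that Assumptions 1–3 hold with $K=2$. By strong convexity,

$$F(x)-\mathfrak p^*\ge s^2/4\qquad\text{whenever }vx_1\le0.\tag{10}$$

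*Step 4: Information.* The law of $(A_j)$ does not depend on $v$. A level-$\ell$ observation reveals $\sigma_j$ only if $j\le\ell$ and $E_j$ occurs. Consequently,

$$\mathrm{KL}(P_\ell^+,P_\ell^-)=\sum_{j\in\mathcal L,\ j\le\ell}p_j\,\eta_j\log\frac{1+\eta_j}{1-\eta_j}\le\sum_{j\in\mathcal L,\ j\le\ell}4p_j\eta_j^2\le\sum_{j\le\ell}\frac1{n_j}\le\frac2{B(r)}\cdot\frac1{h_\ell}.$$

So every level supplies at most $2/B(r)$ units of information per unit cost. Levels above $L$ reveal no more than level $L$ and can be replaced by it. By Lemma 1, any procedure that identifies $v$ with error probability at most $\delta$ satisfies

$$\mathbb E^+[\text{cost}]\ge\tfrac18B(r)\log(1/\delta).\tag{11}$$

Take $r=C\sqrt\epsilon$ with $C$ so large that $s^2/4\ge2\epsilon$, which is possible for $\epsilon\le\epsilon_0$. By (10), the sign of the first coordinate of an $\epsilon$-optimal solution identifies $v$. Finally, Lemma 2 gives $B(r)\ge cB(\sqrt\epsilon)$. ∎

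Theorems 1 and 2 and Proposition 1 combine to give our main result.

**Corollary 1** (Computational Complexity). *Under Assumptions 1–3, for $\epsilon\le\epsilon_0$ and $\delta\le1/4$,*

$$\mathcal C(\epsilon,\delta)\asymp B(\sqrt\epsilon)\log(1/\delta).$$

*For every $q\ge2$, this has the unbiased order $\epsilon^{-1}\log(1/\delta)$ if and only if $\nu\beta>\nu+2$. The condition is $\beta>2$ for smooth costs and $\beta>3$ for convex costs. It never holds for Lipschitz costs.*

The confidence level used in [1] corresponds to $\delta=\epsilon^\gamma$.

For convex costs with $q=2$ and $\alpha=1$, we have $B(\sqrt\epsilon)\asymp\epsilon^{-3/2}\log^3(\epsilon^{-1})$ for all $0\le\beta<3/2$. In this class, a coupling of Euler quality therefore has the same minimax cost as independent levels.

### 3.3 Multilevel Monte Carlo SAA

We next consider (2) itself. We allow it to use any levels $j_0<\dots<j_J$. Its $i$-th term averages $N_i\ge1$ independent copies of $f_{j_i}-f_{j_{i-1}}$, where $j_{-1}=-1$, and its cost is $\sum_iN_i/h_{j_i}$. The case $J=0$ is standard Monte Carlo SAA.

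**Theorem 3.** *Let $\nu\in\{1,2\}$, $2\beta\le k\alpha$ and $\epsilon\le\epsilon_0$. Fix the levels and sample sizes in advance. Suppose that, on every instance, minimizing the resulting objective gives an $\epsilon$-optimal solution with probability at least $7/8$. Then*

$$\sum_iN_i/h_{j_i}\ \ge\ c\,\epsilon^{-1-\frac{k-\nu\beta}{k\alpha}} .$$

*Proof.* Take $\chi$ and $\psi$ as in the proof of Theorem 2, and a small constant $\kappa$. Let $R=3\sqrt\epsilon/\kappa$, and let $j\ge1$ be the last level with $h_j^\alpha\ge R^2$. Both instances below have $F(x)=\frac12\|x\|^2$.

First consider the deterministic hierarchy

$$f_\ell(x)=\tfrac12\|x\|^2-\mathbf 1_{\{\ell<j\}}\,\kappa R^2\chi(x_1/R).$$

The perturbation has first and second derivatives bounded by $C\kappa$, and supremum norm at most $C\kappa h_j^\alpha\le C\kappa h_j^{\beta/2}$. So this is an instance. If $j_J<j$, the sample objective has the unique minimizer $\kappa Re_1$, whose gap is $9\epsilon/2$. Hence $j_{i-1}<j\le j_i$ for some $i$. Write $N=N_i$.

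Now put $T=h_j^{\beta/k}$, so that $1\ge T\ge h_j^{\alpha/2}\ge R$, and put $p=\max\{T^{2-\nu},1/N\}$. Let $A$ equal $\kappa T/p$ with probability $p$, and $0$ otherwise. Let $\sigma$ be an independent symmetric sign, and define

$$f_\ell(x)=\tfrac12\|x\|^2+(A-\mathbb EA)\,T\psi(x_1/T)-\mathbf 1_{\{\ell\ge j\}}\,A\sigma\,T\chi(x_1/T).$$

Here $A\le\kappa T^{\nu-1}$ and $\mathbb EA=\kappa T$, which gives Assumption 1 as in Step 2 above. Assumption 2 holds because $F_\ell=F$ and $T^2\,\mathbb EA^2\le\kappa^2T^k=\kappa^2h_j^\beta$.

On $|x_1|\le T$, the sample objective equals $\frac12\|x\|^2-Sx_1$, where $S$ is the average of $N$ copies of $A\sigma$. An $\epsilon$-optimal point has norm at most $\sqrt{2\epsilon}<T$. If such a point minimizes the sample objective, it is stationary and hence equals $Se_1$. Success therefore requires $S^2\le2\epsilon$.

Since $pN\ge1$,

$$\mathbb ES^2=\kappa^2\min\{T^\nu/N,\ T^2\},\qquad\mathbb ES^4\le\Big(3+\frac1{pN}\Big)(\mathbb ES^2)^2\le4(\mathbb ES^2)^2 .$$

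The Paley–Zygmund inequality gives $\mathbb P(S^2>\mathbb ES^2/4)\ge9/64>1/8$, so we must have $\mathbb ES^2<8\epsilon$. As $\kappa^2T^2\ge9\epsilon$, it follows that $N>\kappa^2T^\nu/(8\epsilon)$. The cost is at least $N/h_j$, and $h_j\asymp\epsilon^{1/\alpha}$. ∎

Suppose that $\nu\in\{1,2\}$, $2\beta<k\alpha$ and $\nu\beta<k$. Then the exponent in Theorem 3 strictly exceeds the optimal one. For $q=2$ this follows from the first three lines of Proposition 1, and increasing $q$ only shrinks the class of instances. At $\alpha=\beta=1$, MLMC-SAA needs at least order $\epsilon^{-5/3}$ for convex costs and $\epsilon^{-3/2}$ for smooth costs.

### 3.4 Optimality Gap

The optimality gap $\mathfrak G(\hat x)=F(\hat x)-\mathfrak p^*$ of a candidate is estimated in [1, Section 4.3] at the same rate as the optimal value. Under Assumption 3, validating a candidate has the same complexity as computing one.

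**Proposition 2.** *Under Assumptions 1–3, let $\epsilon\le\epsilon_0$ and $\delta\le1/4$. Consider deciding between $\mathfrak G(\hat x)\le\epsilon$ and $\mathfrak G(\hat x)\ge2\epsilon$ with error probability at most $\delta$. The minimax expected cost, over instances and candidates $\hat x\in\mathcal X_0$, is $\asymp B(\sqrt\epsilon)\log(1/\delta)$.*

*Proof.* For the lower bound, take $\hat x=se_1$ in the proof of Theorem 2. Its gap is $0$ for $v=1$ and at least $2\epsilon$ for $v=-1$, so (11) applies.

For the upper bound, use the iteration of Theorem 1 to compute $y\in\mathcal X_0$ with $\|y-x^*\|^2\le\epsilon/(4K)$ with probability at least $7/8$. On this event $\mathfrak G(y)\le\epsilon/8$. If $\|\hat x-y\|>2\sqrt{K\epsilon}$, strong convexity gives $\mathfrak G(\hat x)>\epsilon$, and we choose the second alternative. Otherwise, we compare

$$\frac1M\sum_{i=1}^M\Big\langle\hat G_r\big(y+\tfrac iM(\hat x-y)\big),\ \hat x-y\Big\rangle$$

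with $3\epsilon/2$. By Lemma 4, this Riemann sum estimates $F(\hat x)-F(y)$ with root-mean-square error at most $C\epsilon/M+Cr\sqrt\epsilon$. For a large constant $M$ and $r=c\sqrt\epsilon$, the error is at most $\epsilon/4$ with probability at least $7/8$.

The test thus succeeds with probability at least $3/4$, at cost $CB(\sqrt\epsilon)$. A majority vote over $\lceil8\log(1/\delta)\rceil$ runs completes the proof. ∎

## 4. Application to Conditional Value-at-Risk

The cost function (7) was designed for the lower bound. We now obtain the same bound for the cost function used in the experiments of [1],

$$f^\theta(x,z)=x+\frac{(z-x)_+}{1-\theta},\qquad x\in[-1,1],\quad\theta\in(0,1).$$

The minimizer is the VaR of the loss, and Assumption 3 concerns its density on $(-1,1)$. In this section, constants may also depend on $\theta$.

**Theorem 4.** *Let $d=1$ and $\nu=1$, and let $K$ be sufficiently large in terms of $\theta$. Suppose that $\beta>1$ or $q\beta\le(q+1)\alpha$. Restrict attention to instances with cost function $f^\theta$ and losses $Z_\ell\in[-1,1]$ satisfying $\mathbb E|Z_\ell-Z_{\ell-1}|^2\le Kh_\ell^\beta$ for $\ell\ge1$. For $\epsilon\le\epsilon_0$ and $\delta\le1/4$, the minimax cost is still $\asymp B(\sqrt\epsilon)\log(1/\delta)$.*

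*Proof.* Only the lower bound needs proof. Let $\mathcal L'=\{\ell\in\mathcal L:h_\ell^\beta\ge r\rho^2\}$. We first show that $\sum_{\mathcal L'}u_\ell\ge cr$.

If $q\beta\le(q+1)\alpha$, then $h_\ell^\beta\ge\rho^{q\beta/\alpha}\ge\rho^{q+1}=r\rho^2$ for all $\ell\le L$, so $\mathcal L'=\mathcal L$.

Otherwise $\beta>1$ and $q\beta>3\alpha$. Then $\ell_0=0\in\mathcal L'$, and no level is filtered. Let $j$ be the last level in $\mathcal L'$. For $j<\ell\le L$ we have $h_\ell^\beta<\rho^3$, so $u_\ell=u_\ell^{(3)}$, which decreases geometrically. Since $u_{j+1}\le\sqrt m\,u_j$, the discarded terms sum to at most $Cu_j$.

Carry out the construction (7) with $\mathcal L'$ in place of $\mathcal L$. All its estimates remain valid, now with $cr\le s\le\kappa'r$. Each $f_\ell$ is convex and $C^1$, with $|f_\ell'|\le2$. With $\omega=\min\{\theta,1-\theta\}/2$, define the random distribution function

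$$H_\ell(t)=\begin{cases}0,&t<-1,\\ \theta+\omega f_\ell'(t),&-1\le t<1,\\ 1,&t\ge1.\end{cases}$$

Let $V$ be uniform on $(0,1)$ and independent of everything else. Put $Z_\ell=\inf\{t:H_\ell(t)\ge V\}$, and let the exact loss be $Z_L$. Then

$$\mathbb E[f^\theta(x,Z_\ell)\mid\zeta_\ell]=x+\frac1{1-\theta}\int_x^1(1-H_\ell(t))\,dt=1+\frac\omega{1-\theta}\big(f_\ell(x)-f_\ell(1)\big).$$

The CVaR objective is therefore a positive multiple of $F$ plus a constant. For large $K$, it satisfies Assumption 3 and the bias bound. Inequality (10) holds with an extra factor $\omega/(1-\theta)$.

It remains to bound the level differences. For $\ell\ge1$ outside $\mathcal L'$, they vanish. For $\ell\ge1$ in $\mathcal L'$, the functions $H_\ell$ and $H_{\ell-1}$ agree outside $[-2R_\ell,2R_\ell]$. Hence

$$|Z_\ell-Z_{\ell-1}|\le4R_\ell,\qquad\mathbb E\big[|Z_\ell-Z_{\ell-1}|\,\big|\,\zeta_\ell\big]=\int|H_\ell-H_{\ell-1}|\le CA_\ell R_\ell .$$

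We also have $u_\ell R_\ell^2\le\max\{r\rho^2,T_\ell^3\}\le h_\ell^\beta$. So (9) and Lemma 2(a) give

$$\mathbb E|Z_\ell-Z_{\ell-1}|^2\le C\kappa(W_\ell+u_\ell)R_\ell^2\le C\kappa h_\ell^\beta\le h_\ell^\beta$$

for small $\kappa$. The function $f^\theta$ is convex in $x$, and is bounded and Lipschitz on $[-1,1]^2$. Assumptions 1 and 2 follow.

Finally, $(Z_0,\dots,Z_\ell)$ can be simulated from $(\zeta_0,\dots,\zeta_\ell)$ without knowing $v$. Thus (11) applies, and taking $r=C\sqrt\epsilon$ completes the proof. ∎

Table 1 evaluates Corollary 1 at the rates used in [1], and for independent levels. By Theorem 4, the column for convex costs also gives the minimax cost of the CVaR program.

| Rates $(\alpha,\beta)$ | Lipschitz costs | Convex costs and CVaR | Smooth costs |
|---|---|---|---|
| $(1,0)$: independent levels | $\epsilon^{-2}$ | $\epsilon^{-3/2}\log^3(\epsilon^{-1})$ | $\epsilon^{-3/2}$ |
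| $(1,1)$: Euler–Maruyama, nested | $\epsilon^{-2}$ | $\epsilon^{-3/2}\log^3(\epsilon^{-1})$ | $\epsilon^{-4/3}$ |
| $(1,2)$: Milstein | $\epsilon^{-3/2}$ | $\epsilon^{-5/4}$ | $\epsilon^{-1}\log^2(\epsilon^{-1})$ |

*Table 1: Minimax cost of an $\epsilon$-optimal solution for $q=2$ and fixed confidence.*

These are worst cases over all hierarchies with the stated rates, and a particular scheme may be cheaper. For example, under its additional assumptions on distribution functions and densities, the nested algorithm of [8] estimates the VaR to accuracy $r$ at cost $\mathcal O(r^{-5/2})$. Theorem 4 shows that some additional assumption is necessary. With only Assumptions 1–3, $q=2$ and $\alpha=\beta=1$, the optimal cost is of order $r^{-3}\log^3(1/r)$.

## 5. Discussion and Conclusion

We have determined how far the solution complexity in [1] can be improved for smooth, strongly convex objectives with an interior minimizer. The threshold for matching unbiased sampling moves from $\beta=1$ to $\beta=2$ for smooth costs and to $\beta=3$ for convex costs. For Lipschitz costs no finite rate suffices. At the Euler rates, with convex or smooth costs, no predetermined allocation makes (2) optimal, whereas filtering the fine-level corrections attains the lower bound.

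Three questions remain open. We have not determined the dependence on the dimension. Our procedure uses the class parameters, and we do not know the price of adapting to them. Finally, Definition 1 fixes the level of each sample before it is drawn, as the methods of [1] do. Methods that inspect a coarse sample and then decide whether to refine it [18, 19] fall outside this model, and our lower bounds are not claimed for them.

## Appendix

*Proof of Proposition 1.* By (4), it suffices to check that the stated budget gives $U(B,r)\asymp r$. We have $h_L\asymp\rho^{q/\alpha}$ and $L\asymp\log(1/r)$. The three sequences in (3) are proportional to

$$h_\ell^{(\nu\beta/k-1)/2},\qquad h_\ell^{(\nu\alpha-1)/k},\qquad h_\ell^{(\beta-1)/2}.$$

Put $h'=B^{-1/(2\alpha+1-\beta)}$. Then $u_\ell^{(1)}\le u_\ell^{(2)}$ for $h_\ell\ge h'$, and the reverse inequality holds for $h_\ell\le h'$. Also, $u_\ell^{(1)}\le u_\ell^{(3)}$ if and only if $h_\ell^\beta\ge\rho^k$.

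**Case 1 ($\nu\beta\ge k$).** The stated budgets are at least $r^{-2}$, so $u_\ell=u_\ell^{(1)}$ on the first $c\log(1/r)$ levels. On all levels, $u_\ell\le u_\ell^{(1)}$. Hence $U\asymp B^{-1/2}$ if $\nu\beta>k$, and $U\asymp B^{-1/2}\log(1/r)$ if $\nu\beta=k$.

**Case 2 ($\nu\beta<k$ and $q\beta<k\alpha$).** Here $h_\ell^\beta\ge\rho^k$ for all $\ell\le L$, so $u^{(3)}$ can be ignored. The sequence $u^{(1)}$ increases geometrically. Put $h''=r^{k/(k\alpha-\beta)}$. The condition $q\beta<k\alpha$ implies that $h''/h_L$ grows like a positive power of $1/r$.

- If $\nu\alpha>1$, the stated budget gives $h'=h''$. At this value of $h$, the first two expressions in (3) equal $r$. Since $u^{(2)}$ decreases geometrically, $U\asymp r$.
- If $\nu\alpha=1$, the stated budget gives $u_\ell^{(2)}=r/\log(1/r)$ on every level. Moreover, $h'$ equals $h''$ up to a power of $\log(1/r)$. So $u^{(2)}$ is the minimum on $\asymp\log(1/r)$ levels, and $U\asymp r$.
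- If $\nu\alpha<1$, both sequences increase geometrically, so $U\asymp u_L$. The stated budget gives $n_L\asymp\rho^\nu/r^2$ and $n_Lh_L^{2\alpha}\asymp\rho^k\le h_L^\beta$. Thus $W_L\asymp\rho^\nu$ and $u_L\asymp r$.

**Case 3 ($\nu\beta<k$ and $q\beta\ge k\alpha$).** By Lemma 2(b), no level is filtered. The budget equation then has the explicit solution

$$B(r)=r^{-2}\Big(\sum_{\ell=0}^L\min\big\{h_\ell^{\nu\beta/k-1},\ \rho^{-2}h_\ell^{\beta-1}\big\}^{1/2}\Big)^2 .$$

The minimum increases geometrically until $h_\ell\asymp\rho^{k/\beta}$, where it has order $\rho^{\nu-k/\beta}$. If $q\beta=k\alpha$, this happens at the last level, and $k/\beta=q/\alpha$.

If $q\beta>k\alpha$, there are $\asymp\log(1/r)$ further levels, on which the minimum equals $\rho^{-2}h_\ell^{\beta-1}$. These terms decrease geometrically, stay constant, or increase geometrically according as $\beta>1$, $\beta=1$ or $\beta<1$. This gives the last three lines. ∎
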